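\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\hR}{\hat{\mathbf{R}}}
\newcommand{\hU}{\hat{\mathbf{U}}}
\newcommand{\va}{\bm{a}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vs}{\bm{s}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\Pc}{\bm{\Pi}_{\mathrm{c}}}
\newcommand{\Po}{\bm{\Pi}_{\mathrm{c}}^{\bot}}
\newcommand{\hPc}{\hat{\bm{\Pi}}_{\mathrm{c}}}
\newcommand{\hPo}{\hat{\bm{\Pi}}_{\mathrm{c}}^{\bot}}
\newcommand{\bPo}{\bar{\bm{\Pi}}_{\mathrm{c}}^{\bot}}
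\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of the Corrected Limit of Structured Quadratic Forms,
With Application to Low Rank Adaptive Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Signal to Interference plus Noise Ratio (SINR) loss of a Low Rank (LR)
adaptive filter involves \textit{structured} quadratic forms, in which a
deterministic matrix stands between two copies of an estimated projector.
Combernoux, Pascal, Ginolhac and Lesturgie stated a limit for these forms in
the \textit{spiked} model, when the dimension and the sample size grow at the
same rate. That statement is false as printed: a term proportional to the
normalized trace of the matrix is missing. We prove the corrected statement,
with no additional hypothesis, and determine exactly when the printed formula
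holds. The proof writes down approximate eigenvectors of the sample covariance
matrix and checks them by one matrix multiplication. Besides the hypotheses, it
needs a fourth moment bound, one integral of the Mar\v{c}enko-Pastur law and
linear algebra. It uses no contour integral, no determinant and no earlier
theorem on the \textit{spiked} model. The corrected SINR loss follows.
\end{abstract}

\begin{IEEEkeywords}
Low rank filtering, SINR loss, quadratic forms, random matrix theory, spiked
model.
\end{IEEEkeywords}

\section{Introduction}
When an antenna array receives a few strong interferers in white noise, a
target can be filtered by projecting the data away from the interference
subspace~\cite{KiTu94}. The projector $\hPo$ that does this is estimated from
$K$ secondary data of size $m$, and the cost of the estimation is measured by
the Signal to Interference plus Noise Ratio (SINR) loss. The classical analysis
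of this Low Rank (LR) filter takes the target orthogonal to the
interference~\cite{Ha97}. For other targets, one needs the behavior of a
\textit{simple} Quadratic Form (QF) $\vs_1^H\hPo\vs_2$ and of a
\textit{structured} QF $\vs_1^H\hPo\bB\hPo\vs_2$.

Combernoux, Pascal, Ginolhac and Lesturgie~\cite{CPGL} studied this question in
the \textit{spiked} model~\cite{Jo01}, with $m/K\to c\in(0,\infty)$. The
\textit{simple} QF is known to behave as if $\hPo$ were a certain deterministic
matrix $\bPo$. Their main result, Proposition~1 of~\cite{CPGL}, asserts that
the same substitution is valid in the \textit{structured} QF for every bounded
$\bB$.\footnote{All references to~\cite{CPGL} concern the arXiv text of March
2015. We make no claim about later versions.} This assertion cannot be proved,
because it fails for $\bB=\bI_m$: the matrix $\hPo$ equals its square and
$\bPo$ does not. We therefore prove the correct limit, for every bounded $\bB$
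and every $c$, and deduce the printed formula in all the cases where it is
true.

The limit of the \textit{simple} QF is a classical result of Random Matrix
Theory (RMT). Its usual proofs first locate the isolated sample
eigenvalues~\cite{BaSi06}. They then either analyze the eigenvector equation at
these random points~\cite{Pa07,BeNa11,JoYa18} or integrate a resolvent around
them~\cite{CoHa13}. Another proof reads the answer from an atom of a limiting
spectral measure, given the asymptotics of the resolvent of the perturbed
matrix~\cite{No19}. For \textit{structured} QFs, the closest result is that of
Leeb~\cite[Th.~3.2]{Le19}, who found the analogous trace term for singular
vectors in a real Gaussian signal-plus-noise model. He combines the classical
result with the uniform distribution of the noise part of a sample eigenvector,
a symmetry already noted by Paul~\cite{Pa07}. Spiked models have also been used
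to analyze and design beamformers~\cite{YaMcCo18}. To our knowledge, the
shortest existing route to a correct statement is thus one of the proofs above,
followed by the argument of~\cite{Le19}.

We keep the symmetry argument and remove the need for the classical result. The
resolvent of the \emph{unperturbed} matrix, evaluated at $r$
\emph{deterministic real} points, gives $r$ approximate eigenvectors.
Interlacing then forces them to span the estimated subspace, up to a vanishing
error. No sample eigenvalue has to be located, no convergence has to be uniform
in a spectral parameter, and equal spikes need no special care. One
concentration bound serves both to check these vectors and to produce the trace
term. The individual devices are known. The resolvent form of an eigenvector
comes from the theory of rank one updates~\cite{BuNiSo78,BeNa11}.
Peng~\cite{Pe12} built approximate eigenvectors in deformed models to bound
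their extreme eigenvalues. The passage from a small residual to a subspace is
the simplest case of the Davis-Kahan argument~\cite{DaKa70}. Our contribution
is the correction of~\cite{CPGL} and the short, self-contained proof obtained
by combining these devices.

Section~\ref{sec:pb} sets up the model and the filter. Section~\ref{sec:rmt}
lists the hypotheses and evaluates the integral we need. Section~\ref{sec:new}
states the corrected limits, and Section~\ref{sec:num} measures the size of the
correction. The proof of the main result is in the Appendix.

\textit{Notations:} Vectors and matrices are in bold type, $(\cdot)^H$ is the
conjugate transpose, $\delta_{ij}$ is the Kronecker symbol and $\|\cdot\|$ is
the Euclidean or spectral norm. Limits are taken as $m\to\infty$, with $K=K(m)$
and $m/K\to c$. \textit{Bounded} means bounded in norm by a deterministic
constant independent of $m$. We write $o(1)$ for a scalar, vector or matrix
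whose norm tends to zero almost surely (a.s.). The indexes $i,j$ range over
$1,\dots,r$.

\section{Problem statement}\label{sec:pb}
\subsection{Data model}
The observation is a multiple of a steering vector $\va\in\C^m$, plus a
centered noise with covariance matrix
\begin{equation}
\bR=\bI_m+\sum_{i=1}^r\omega_i\vu_i\vu_i^H .
\end{equation}
The deterministic vectors $\vu_i$ are orthonormal and span the LR noise
subspace. We set $\lambda_i=1+\omega_i$, $\Pc=\sum_i\vu_i\vu_i^H$ and
$\Po=\bI_m-\Pc$.

The secondary data are the columns of $\bR^{1/2}\bY$, where
$\bY\in\C^{m\times K}$ is a white noise. Their Sample Covariance Matrix (SCM)
is
\begin{equation}
\hR=\bR^{1/2}\bW\bR^{1/2},\qquad \bW=\tfrac1K\bY\bY^H .
\end{equation}
Let $\hat\lambda_1\geq\dots\geq\hat\lambda_m$ be its eigenvalues, and let the
columns of $\hU\in\C^{m\times r}$ be orthonormal eigenvectors for the first $r$
of them. The estimated projectors are $\hPc=\hU\hU^H$ and $\hPo=\bI_m-\hPc$.

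\subsection{Adaptive filter and SINR loss}
The LR adaptive filter is $\hPo\va$. Dividing its output SINR by that of the
optimal filter $\bR^{-1}\va$ gives the SINR loss
\begin{equation}\label{eq:loss}
\hat\rho_{\mathrm{LR}}
=\frac{(\va^H\hPo\va)^2}{(\va^H\hPo\bR\hPo\va)(\va^H\bR^{-1}\va)} .
\end{equation}
This ratio does not depend on the scale of $\va$, so we take $\|\va\|=1$.

\section{Random matrix theory tools}\label{sec:rmt}
\subsection{Preliminaries}
Let $\mu$ be the Mar\v{c}enko-Pastur law of ratio $c$, including its atom at
$0$ when $c>1$. The right edge of its support is $\lambda_+=(1+\sqrt c)^2$. We
use the following hypotheses of~\cite{CPGL}, under their original labels.
\begin{itemize}
\item (\textbf{As1}) $\bR$ is bounded. As in the \textit{spiked} model
of~\cite[Sec.~III]{CPGL}, the rank $r\geq1$ and the spikes
$\omega_1\geq\dots\geq\omega_r>0$ are fixed.
\item (\textbf{As2}) The deterministic vectors $\vs_1,\vs_2$ are bounded.
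\item (\textbf{As4}) $\bV\bY$ has the law of $\bY$ for every deterministic
unitary $\bV$, and the empirical eigenvalue distribution of $\bW$ converges
weakly to $\mu$ a.s.
\item (\textbf{As5}) $\|\bW\|\to\lambda_+$ a.s.
\item (\textbf{As6.S}) $\omega_i>\sqrt c$ for all $i$.
\end{itemize}
Hypotheses (\textbf{As4}) and (\textbf{As5}) hold for standard complex Gaussian
data~\cite{BaSi10}. The source also assumes independent entries with a finite
eighth moment (\textbf{As3}), a limit for the smallest eigenvalue of $\bW$, and
distinct spikes. We need none of these.

\subsection{Constants of the spiked model}
For $\omega>\sqrt c$, put
\begin{equation}
\tau(\omega)=(1+\omega)\Big(1+\frac c\omega\Big)
=\lambda_++\frac{(\omega-\sqrt c)^2}{\omega}>\lambda_+ .
\end{equation}
The only formula we borrow is the Stieltjes transform of
$\mu$~\cite[Sec.~3.3]{BaSi10}: for real $\tau>\lambda_+$,
\begin{equation}
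\int\frac{d\mu(x)}{\tau-x}
=\frac{\tau-1+c-\sqrt{(\tau-1-c)^2-4c}}{2c\tau}.
\end{equation}
At $\tau=\tau(\omega)$ the square root equals $\omega-c/\omega$, so the right
side equals $1/(\omega+c)$. Differentiating this identity in $\omega$, with
$\tau'(\omega)=1-c/\omega^2$, gives a second one. Together they read
\begin{equation}\label{eq:int}
\begin{aligned}
\int\frac{\omega+c}{\tau(\omega)-x}\,d\mu(x)&=1,\\
\int\Big(\frac{\omega+c}{\tau(\omega)-x}\Big)^2d\mu(x)
&=1+\frac{c}{\omega^2-c}.
\end{aligned}
\end{equation}
Finally, let $\tau_i=\tau(\omega_i)$ and
\begin{equation}\label{eq:chi}
\chi_i=\frac{1-c\omega_i^{-2}}{1+c\omega_i^{-1}},\qquad
\psi_i=1-\chi_i=\frac{c\lambda_i}{\omega_i(\omega_i+c)} .
\end{equation}
Both numbers lie in $(0,1)$, and $\psi_i/\chi_i=c\lambda_i/(\omega_i^2-c)$.

\subsection{Convergence of simple quadratic forms}
Let $\bPo=\bI_m-\sum_i\chi_i\vu_i\vu_i^H$. The classical
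result~\cite[Cor.~2]{CoHa13}, recalled as Eq.~(32) of~\cite{CPGL}, is
\begin{equation}\label{eq:simple}
\vs_1^H\hPo\vs_2=\vs_1^H\bPo\vs_2+o(1).
\end{equation}
We do not use it in the proof. It will come out as a special case.

\section{New convergence results}\label{sec:new}
\subsection{Convergence of structured quadratic forms}
Proposition~1 of~\cite{CPGL} states that, for every bounded deterministic
$\bB$,
\begin{equation}\label{eq:printed}
\vs_1^H\hPo\bB\hPo\vs_2=\vs_1^H\bPo\bB\bPo\vs_2+o(1).
\end{equation}
Take $\bB=\bI_m$ and $\vs_1=\vs_2=\vu_1$. The left side is $\vu_1^H\hPo\vu_1$,
which tends to $\psi_1$ by Eq.~\eqref{eq:simple}. The right side tends to
$\psi_1^2\neq\psi_1$. Hence Eq.~\eqref{eq:printed} is false for every
admissible choice of $c$ and of the spikes. The correct statement is as
follows.

\begin{proposition}\label{prop:main}
Assume (\textbf{As1}), (\textbf{As2}), (\textbf{As4}), (\textbf{As5}) and
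(\textbf{As6.S}). For every bounded deterministic $\bB\in\C^{m\times m}$,
\begin{multline}\label{eq:main}
\vs_1^H\hPo\bB\hPo\vs_2=\vs_1^H\bPo\bB\bPo\vs_2\\
+\frac{\tr\,\bB}{m}\sum_{i=1}^r\chi_i\psi_i\,\vs_1^H\vu_i\vu_i^H\vs_2+o(1).
\end{multline}
\end{proposition}

The Appendix contains the proof. Since
\begin{equation}\label{eq:square}
(\bPo)^2+\sum_{i=1}^r\chi_i\psi_i\vu_i\vu_i^H=\bPo,
\end{equation}
the case $\bB=\bI_m$ is Eq.~\eqref{eq:simple}. The counterexample above
therefore needs no outside result either.

\begin{corollary}\label{cor:iff}
Under the same hypotheses, Eq.~\eqref{eq:printed} holds if and only if the
trace term in Eq.~\eqref{eq:main} tends to zero. In particular:
\begin{enumerate}
\item for a given $\bB$, it holds for all bounded $\vs_1,\vs_2$ if and only if
$\tr\,\bB/m\to0$;
\item for $\bB=\bR$ and $\vs_1=\vs_2=\va$, it holds if and only if
$\|\Pc\va\|\to0$.
\end{enumerate}
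\end{corollary}
\begin{IEEEproof}
Subtract Eq.~\eqref{eq:printed} from Eq.~\eqref{eq:main}. For necessity in 1),
take $\vs_1=\vs_2=\vu_1$. For 2), use $\tr\,\bR/m\to1$ and $\chi_i\psi_i>0$.
\end{IEEEproof}

In the filtering application, the printed formula is thus exact only for
targets asymptotically orthogonal to the LR noise. The gap in~\cite{CPGL} lies
in the proof of its Proposition~3. There, on both sides of $\bB$, a resolvent
of $\bW$ applied to the spike directions is replaced by a scalar multiple of
these directions. The error is negligible against a deterministic vector, but
its norm does not vanish. The product of the two errors through $\bB$ is the
source of the trace term.

\subsection{Convergence of the SINR loss}
\begin{corollary}\label{cor:sinr}
Under the same hypotheses, let $p_i=|\vu_i^H\va|^2$ and $N=1-\sum_i\chi_ip_i$.
Then $\hat\rho_{\mathrm{LR}}=\bar\rho_{\mathrm{LR}}+o(1)$, where
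\begin{equation}\label{eq:sinr}
\bar\rho_{\mathrm{LR}}=
\frac{N^2}{\big(N+\sum_i\omega_i\psi_i^2p_i\big)
\big(1-\sum_i\omega_ip_i/\lambda_i\big)} .
\end{equation}
\end{corollary}
\begin{IEEEproof}
Eq.~\eqref{eq:simple} gives $\va^H\hPo\va=N+o(1)$.
Proposition~\ref{prop:main} with $\bB=\bR$, together with
Eq.~\eqref{eq:square}, gives
\[
\va^H\hPo\bR\hPo\va=N+\sum_i\omega_i\psi_i^2p_i+o(1).
\]
Also $\va^H\bR^{-1}\va=1-\sum_i\omega_ip_i/\lambda_i\geq1/\lambda_1$ and
$N\geq\min_i\psi_i$. The denominators stay away from zero, so we may substitute
in Eq.~\eqref{eq:loss}.
\end{IEEEproof}

\section{Numerical evaluation}\label{sec:num}
The values below are computed from the formulas, without simulation. Let
$\bar\rho^{(\mathrm S)}_{\mathrm{LR}}$ be the prediction
of~\cite[Eq.~(41)]{CPGL}, which is Eq.~\eqref{eq:loss} with $\bPo$ in place of
$\hPo$. For $r=1$, $c=1$ and $\omega_1=2$, one has $\chi_1=1/2$ and
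\[
\begin{array}{c|ccc}
p_1&0&1/2&1\\\hline
\bar\rho_{\mathrm{LR}}&1&27/32&3/4\\
\bar\rho^{(\mathrm S)}_{\mathrm{LR}}&1&27/28&1
\end{array}
\]
In general,
\begin{equation}
1\leq\frac{\bar\rho^{(\mathrm S)}_{\mathrm{LR}}}{\bar\rho_{\mathrm{LR}}}
=1+\frac{\sum_i\chi_i\psi_ip_i}{\va^H\bPo\bR\bPo\va}\leq1+\frac1c .
\end{equation}
Indeed, the last denominator is at least $\sum_i\lambda_i\psi_i^2p_i$, and
$\chi_i/(\lambda_i\psi_i)=(\omega_i^2-c)/(c\lambda_i^2)<1/c$. The upper bound
is approached when $\va=\vu_1$ and $\omega_1$ is large. The printed prediction
is thus optimistic, by up to $3$~dB when $K=m$. For $m=100$ and $K=6$, the
setting of~\cite[Fig.~7]{CPGL}, the two predictions differ by less than
$0.26$~dB. This may explain why the missing term did not show in that
experiment.

\section{Conclusion}
The limit of \textit{structured} QFs stated in~\cite{CPGL} lacks a trace term.
We have proved the corrected limit under a subset of the original hypotheses,
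identified the cases in which the term vanishes, and derived the SINR loss for
an arbitrary steering vector. The proof rests on an explicit approximation of
the estimated projector in spectral norm, which also yields the classical limit
of \textit{simple} QFs.

\section{Appendix}
We start with a concentration bound (Subsec.~\ref{app:A}). It allows us to
check $r$ explicit approximate eigenvectors of the SCM (Subsec.~\ref{app:B}),
which determine the estimated projector (Subsec.~\ref{app:C}). A second use of
the bound gives Proposition~\ref{prop:main} (Subsec.~\ref{app:D}).

\subsection{Concentration of invariant QFs}\label{app:A}
\begin{proposition}\label{prop:conc}
Let $n=m$ or $n=m-r$, and let $\vx,\vy\in\C^n$ and $\bD\in\C^{n\times n}$ be
random and bounded. Suppose that $(\vx,\vy,\bD)$ has the law of
$(\bV\vx,\bV\vy,\bD)$ for every unitary $\bV$, or that it has the law of
$(\vx,\vy,\bV^H\bD\bV)$ for every unitary $\bV$. Then
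\[
\vx^H\bD\vy=\frac{\tr\,\bD}{n}\,\vx^H\vy+o(1).
\]
\end{proposition}
\begin{IEEEproof}
By linearity in $\bD$ and polarization, we may assume that $\bD$ is Hermitian
with zero trace and that $\vx=\vy$. Under either hypothesis, taking $\bV$ Haar
distributed and independent shows that $\vx^H\bD\vx$ has the law of
$\|\vx\|^2\bm\xi^H\bD\bm\xi$, where $\bm\xi$ is uniform on the unit sphere and
independent of $(\vx,\bD)$.

Condition on $\bD$ and call its eigenvalues $d_k$. In an eigenbasis of $\bD$,
write $\bm\xi=\bm\gamma/\|\bm\gamma\|$, with $\bm\gamma$ standard complex
Gaussian. The norm $\|\bm\gamma\|$ is independent of $\bm\xi$, and
$\E\|\bm\gamma\|^8\geq n^4$. The variables $|\gamma_k|^2-1$ are independent and
centered, with variance $1$ and fourth moment $9$. As $\sum_kd_k=0$,
\begin{align*}
\E(\bm\xi^H\bD\bm\xi)^4
&=\frac{\E\big(\sum_kd_k(|\gamma_k|^2-1)\big)^4}{\E\|\bm\gamma\|^8}\\
&\leq\frac{9\big(\sum_kd_k^2\big)^2}{n^4}\leq\frac{9\|\bD\|^4}{n^2}.
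\end{align*}
Hence $\sum_m|\vx^H\bD\vx|^4$ has finite expectation, and its terms tend to
zero a.s.
\end{IEEEproof}

By (\textbf{As4}), $\bV^H\bW\bV$ has the law of $\bW$. For any bounded
continuous function $h$ on $[0,\infty)$, Proposition~\ref{prop:conc} with
$\bD=h(\bW)$ and the convergence in (\textbf{As4}) thus give
\begin{equation}\label{eq:iso}
\vu_i^Hh(\bW)\vu_j=\delta_{ij}\int h\,d\mu+o(1).
\end{equation}

\subsection{Construction of approximate eigenvectors}\label{app:B}
Fix $t$ with $\lambda_+<t<\min_i\tau_i$. By (\textbf{As5}), a.s.,
$\|\bW\|\leq t$ for all large $m$. Define the bounded continuous functions
\[
f_i(x)=\frac{\omega_i+c}{\tau_i-\min(x,t)},\qquad x\geq0,
\]
and the bounded vectors
\begin{equation}\label{eq:def}
\vg_i=f_i(\bW)\vu_i,\quad
\vz_i=\sqrt{\lambda_i}\,\Po\vg_i,\quad
\vv_i=\vu_i+\vz_i .
\end{equation}

\begin{proposition}\label{prop:quasi}
These vectors satisfy
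\begin{align}
\vz_i^H\vz_j&=\delta_{ij}\,\psi_i/\chi_i+o(1),\label{eq:gram}\\
\hR\vv_i&=\tau_i\vv_i+o(1).\label{eq:quasi}
\end{align}
\end{proposition}
\begin{IEEEproof}
Apply Eq.~\eqref{eq:iso} with $h=f_i$ and with $h=f_if_j$. By
Eq.~\eqref{eq:int},
\begin{align}
\Pc\vg_i&=\vu_i+o(1),\label{eq:top}\\
\vg_i^H\vg_j&=\delta_{ij}\Big(1+\frac{c}{\omega_i^2-c}\Big)+o(1).\nonumber
\end{align}
Since $\vz_i^H\vz_j=\sqrt{\lambda_i\lambda_j}\,
(\vg_i^H\vg_j-\vg_i^H\Pc\vg_j)$, Eq.~\eqref{eq:gram} follows from
Eq.~\eqref{eq:chi}.

The matrix $\bR^{1/2}$ multiplies $\vu_i$ by $\sqrt{\lambda_i}$ and fixes
$\vz_i$. By Eq.~\eqref{eq:top},
\[
\bR^{1/2}\vv_i=\sqrt{\lambda_i}\,\vu_i+\vz_i=\sqrt{\lambda_i}\,\vg_i+o(1).
\]
When $\|\bW\|\leq t$, the definition of $\vg_i$ says that
$\bW\vg_i=\tau_i\vg_i-(\omega_i+c)\vu_i$. Therefore
\begin{align*}
\bW\bR^{1/2}\vv_i
&=\sqrt{\lambda_i}\,\big(\tau_i\vg_i-(\omega_i+c)\vu_i\big)+o(1)\\
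&=\sqrt{\lambda_i}\,(\tau_i-\omega_i-c)\vu_i+\tau_i\vz_i+o(1).
\end{align*}
Multiplying by $\bR^{1/2}$ and using $\lambda_i(\tau_i-\omega_i-c)=\tau_i$
gives Eq.~\eqref{eq:quasi}.
\end{IEEEproof}

\subsection{Determination of the estimated projector}\label{app:C}
\begin{proposition}\label{prop:proj}
In spectral norm,
\[
\hPc=\sum_{i=1}^r\chi_i\vv_i\vv_i^H+o(1).
\]
\end{proposition}
\begin{IEEEproof}
The quadratic forms of $\hR$ and $\bW$ agree on the range of $\Po$, which has
codimension $r$. By the min-max principle,
$\hat\lambda_{r+1}\leq\|\bW\|\leq t$ for all large $m$, a.s. Expanding $\vv_i$
in the eigenvectors of $\hR$, we get
\[
(\tau_i-t)\,\|\hPo\vv_i\|\leq\|(\tau_i\bI_m-\hR)\vv_i\|=o(1).
\]
Let $\bT$ be the matrix with columns $\sqrt{\chi_i}\,\vv_i$, and let
$\bA=\hU^H\bT$. The last inequality means that $\bT=\hU\bA+o(1)$. Moreover
$\vv_i^H\vv_j=\delta_{ij}+\vz_i^H\vz_j$, so Eq.~\eqref{eq:gram} gives
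$\bT^H\bT\to\bI_r$, and hence $\bA^H\bA\to\bI_r$. As $\bA$ is a square matrix,
$\bA\bA^H\to\bI_r$ too. Thus
\[
\bT\bT^H=\hU\bA\bA^H\hU^H+o(1)=\hPc+o(1),
\]
which is the claim.
\end{IEEEproof}

\subsection{Convergence of the structured QF}\label{app:D}
Let $\bV$ be a unitary matrix that fixes every $\vu_i$. Replacing $\bW$ by
$\bV\bW\bV^H$ preserves its law and, by Eq.~\eqref{eq:def}, replaces every
$\vz_i$ by $\bV\vz_i$. Proposition~\ref{prop:conc} therefore applies in the
range of $\Po$, with $\vx=\vz_i$, $\vy=\vz_j$ and $\bD$ the compression of
$\bB$ to that subspace. Since $|\tr\,\bD-\tr\,\bB|\leq r\|\bB\|$, it gives,
with Eq.~\eqref{eq:gram},
\begin{equation}\label{eq:zBz}
\vz_i^H\bB\vz_j=\delta_{ij}\,\frac{\psi_i}{\chi_i}\,\frac{\tr\,\bB}{m}+o(1)
\end{equation}
for every bounded deterministic $\bB$. The choice $\bB=\vs\vs^H$, $i=j$ shows
that
\begin{equation}\label{eq:sz}
\vz_i^H\vs=o(1)
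\end{equation}
for every bounded deterministic vector $\vs$. By Proposition~\ref{prop:proj}
and Eq.~\eqref{eq:sz},
\begin{equation}\label{eq:filter}
\hPo\vs=\bPo\vs-\sum_{i=1}^r\chi_i(\vu_i^H\vs)\,\vz_i+o(1).
\end{equation}
Insert Eq.~\eqref{eq:filter} twice in $(\hPo\vs_1)^H\bB(\hPo\vs_2)$. The two
deterministic parts give $\vs_1^H\bPo\bB\bPo\vs_2$. The cross terms are $o(1)$
by Eq.~\eqref{eq:sz}, applied to $\bB\bPo\vs_2$ and $\bB^H\bPo\vs_1$. By
Eq.~\eqref{eq:zBz}, the remaining term is
\begin{multline*}
\sum_{i,j}\chi_i\chi_j(\vs_1^H\vu_i)(\vu_j^H\vs_2)\,\vz_i^H\bB\vz_j\\
=\frac{\tr\,\bB}{m}\sum_{i=1}^r\chi_i\psi_i\,\vs_1^H\vu_i\vu_i^H\vs_2+o(1).
\end{multline*}
This proves Proposition~\ref{prop:main}.\hfill$\blacksquare$

\end{document}
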